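# The Iteration Count of the Modified Proximal Symmetric ADMM on Ill-Conditioned Quadratic Programs with Gaussian Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the modified proximal symmetric ADMM (MPS-ADMM) on convex quadratic programs with a fixed number of blocks, $n$ variables and $l<n$ Gaussian equality constraints. Each block has at most $(1-\alpha)l$ variables for a fixed $\alpha>0$, the Hessian $H$ has nullity less than $l$, and the constant step parameters satisfy the usual contraction conditions. Let $\beta_*$ solve $\operatorname{tr}\beta(H+\beta I)^{-1}=l$, and let $\omega=l^{-1}\operatorname{tr}\beta_*H(H+\beta_*I)^{-2}$. Suppose that $\omega\ge Cn^{-1/4}(\log n)^{3/4}$. We prove that, with high probability and for all penalties $\beta>0$ simultaneously, the number of iterations needed to halve the error from the worst starting point has exact order $\omega^{-1}(\beta/\beta_*+\beta_*/\beta)$. Consequently, for every Hessian of condition number $\kappa\ge2$ with $\log\kappa\ll n^{1/4}(\log n)^{-3/4}$, and for most admissible $l$, the penalty $\beta_*$ needs $O(\log\kappa)$ iterations instead of the classical $\sqrt\kappa$. Both orders are attained. For an arbitrary bounded constraint matrix perturbed by Gaussian noise of fixed size, we obtain $O(\log^2\kappa)$ for most $l$, with no upper restriction on $\kappa$.

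**Keywords:** linearly constrained quadratic programming, multiple blocks, symmetric alternating direction method of multipliers, penalty parameter, random matrices

## 1 Introduction

This paper concerns the linearly constrained quadratic program (LCQP)

$$\min\Big\{\sum_{i=1}^m\big(\tfrac12x_i^TH_ix_i+q_i^Tx_i\big)\ \Big|\ \sum_{i=1}^mA_ix_i=b\Big\},\tag{1.1}$$

where $m\ge2$, $H_i\succeq0$ and $A_i\in\mathbb R^{l\times n_i}$. We write $n=\sum_in_i$, $A=(A_1,\dots,A_m)$ and $H=\operatorname{diag}(H_1,\dots,H_m)$. The eigenvalues of $H$ are $h_1\le\dots\le h_n$, and $\kappa=h_n/h_1$ when $H\succ0$.

The direct extension of ADMM may diverge on (1.1) when $m\ge3$ [5]. A convergent alternative updates the first block and then updates the others in parallel, as in the methods of He, Tao and Yuan [10] and Jiang and Li [11]. Shen, Zuo and Zhang [16] combined this ordering with proximal terms, two multiplier updates and a correction step to obtain MPS-ADMM. They report that it performs particularly well on ill-conditioned instances of (1.1), with $\kappa$ as large as $10^{10}$. They also report that its speed depends critically on the penalty $\beta$, which they tune by hand. Their analysis contains no rate.

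The standard rate theory does not explain good behavior at such condition numbers. For two-block ADMM with a smooth strongly convex term and well-conditioned constraints, it gives $O(\sqrt\kappa\log(1/\epsilon))$ iterations, with a penalty proportional to the geometric mean of the extreme curvatures. This is tight in the worst case [7, 8, 13]. Zhang and White [18] observed the order $\kappa^{1/4}$ after adding GMRES acceleration. Cole et al. [6] obtained logarithmic dependence on the cost data for linear programs, using an outer procedure that fixes variables. Recent work also adapts the scaling online [19].

Our purpose is to determine how the speed of the unaccelerated MPS-ADMM depends on the Hessian and on the penalty when the constraints are random. The answer involves only two numbers:

$$\sum_{j=1}^n\frac{\beta_*}{h_j+\beta_*}=l,\qquad \omega:=\frac1l\sum_{j=1}^n\frac{\beta_*h_j}{(h_j+\beta_*)^2}.\tag{1.2}$$

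Roughly, $\omega$ is the proportion of eigenvalues that are comparable to $\beta_*$. Let $k_{1/2}(\beta)$ be the number of iterations that halves the error from every starting point, and put $\delta_n=n^{-1/4}(\log n)^{3/4}$. Under the dimension and parameter assumptions (A) and (P) of Section 2, we prove the following.

1. If $A$ has independent $N(0,1/l)$ entries and $\omega\ge C\delta_n$, then with high probability
$$k_{1/2}(\beta)\asymp\frac1\omega\Big(\frac\beta{\beta_*}+\frac{\beta_*}\beta\Big)\quad\text{for all }\beta>0$$
(Theorem 3.1). Thus $\beta_*$, which is computed from the spectra of the blocks alone, is an optimal constant penalty up to a constant factor.
2. In the same model, if $\kappa\ge2$ and $\log\kappa\ll1/\delta_n$, then $k_{1/2}(\beta_*)=O(\log\kappa)$ for most admissible $l$, whatever the spectrum (Theorem 4.1). A geometric spectrum attains this order. The order $\sqrt\kappa$ occurs when the spectrum jumps exactly at position $l$.
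3. If $A$ is any matrix of bounded norm plus Gaussian noise of fixed size, the penalty $h_l$ gives $O(\log^2\kappa)$ for most $l$. With any prescribed probability below one and $n$ large, it gives $O(n^2)$ for each $l$ and each $H\succ0$ (Theorem 4.2).

The quantities in (1.2) are familiar elsewhere. They are the implicit regularization and the inverse variance inflation factor of ridgeless regression [9]. The factor $1-\omega$ appears in the state evolution of approximate message passing [3], and vector message passing is closely related to Peaceman–Rachford splitting [14]. Those analyses treat algorithms calibrated to the random ensemble, for a fixed number of iterations as $n\to\infty$. They do not cover the exact block minimizations of MPS-ADMM, or starting points that depend arbitrarily on $A$. Our main new step is Lemma 3.3, a resolvent estimate in the metric of the algorithm, which itself depends on $A$.

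Section 2 collects notation and facts about Gaussian matrices. Section 3 describes the algorithm and proves the main theorem. Section 4 treats ill-conditioned Hessians, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Assumptions and the KKT matrix

Fix $\alpha\in(0,1)$. We assume throughout:

**(A)** $\dim\ker H<l<n$, and $n_i\le(1-\alpha)l$ for all $i$.

Then $n\le ml$, equation (1.2) has a unique solution $\beta_*>0$, and $0<\omega<1$. The matrix $H$ is deterministic.

The algorithm has dual steps $\tau,s$, a proximal weight $\sigma$ and a correction step $\gamma$. Put $\rho=\tau+s$ and $\vartheta=(1+\sigma)/(m-1)$. We assume:

**(P)** $\tau,s\ge0$, $\rho>0$, $0<\gamma<2$, and the following matrices are positive definite:

$$G_0=\begin{bmatrix}\vartheta-\tau s/\rho&-\tau/\rho\\-\tau/\rho&1/\rho\end{bmatrix},\qquad P_0=\begin{bmatrix}(2-\gamma)\vartheta-\gamma s&\gamma\rho-1-\tau\\ \gamma\rho-1-\tau&2-\gamma\rho\end{bmatrix}.$$

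The condition $G_0\succ0$ means $\tau<\vartheta$. For $s=\tau$ and $\gamma=1$, (P) reads $0<\tau<1$ and $\vartheta>(1+\tau)/2$.

Positive constants $c,C$, and the constants in $O(\cdot)$ and $\asymp$, depend only on $m,\alpha,\tau,s,\sigma,\gamma$, and on the noise level $\nu$ where it appears. They may change from line to line. Spaces are complexified when necessary, and inner products are linear in the second argument. We write $\operatorname{smin}(M)=\inf_{\|z\|=1}\|Mz\|$.

In the scaled variables $z=(\sqrt\beta\,x,\lambda/\sqrt\beta)$, the KKT matrix of (1.1) is

$$K_\beta=\begin{bmatrix}H/\beta&-A^T\\A&0\end{bmatrix}.\tag{2.1}$$

### 2.2 Some notations

Let $y=(x_2,\dots,x_m)$, $v=(y,\lambda)$, $B=(A_2,\dots,A_m)$ and $S=(1+\sigma)\operatorname{diag}(A_i^TA_i)_{i\ge2}$. Following [16], define

$$Q=\begin{bmatrix}S&-\tau B^T\\-B&I\end{bmatrix},\quad N=\begin{bmatrix}I&0\\-sB&\rho I\end{bmatrix},\quad G=\begin{bmatrix}S-\frac{\tau s}\rho B^TB&-\frac\tau\rho B^T\\-\frac\tau\rho B&\frac1\rho I\end{bmatrix}.\tag{2.2}$$

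Then $Q=GN$. Put $P=Q+Q^T-\gamma N^TGN$. Let $\tilde G=\operatorname{diag}(0,G)$ act on $z=(x_1,v)$, and define

$$\Gamma_\beta:=\inf_{t\in\mathbb R}\big\{\operatorname{smin}(K_\beta+\mathrm it\tilde G)+t^2\big\}.\tag{2.3}$$

We call $A$ *regular* if $\|A\|\le C_0$ and $\operatorname{smin}(A_i)\ge1/C_0$ for all $i$. The constant $C_0$ is fixed after Lemma 2.2.

**Lemma 2.1** *If $A$ is regular, then $cI\preceq G\preceq CI$ and $cI\preceq P\preceq CI$.*

**Proof** By Cauchy–Schwarz, $e(y):=y^TSy-\vartheta\|By\|^2\ge0$. With $u=(By,\lambda)$ we have

$$v^TGv=u^T(G_0\otimes I)u+e(y),\qquad v^TPv=u^T(P_0\otimes I)u+(2-\gamma)e(y).$$

Both are comparable to $y^TSy+\|\lambda\|^2$, and hence to $\|v\|^2$. ■

### 2.3 Gaussian matrices

The next estimate is known in similar forms [4]. We prove it by the device of [15].

**Lemma 2.2** *Let $X=X_0+\nu l^{-1/2}Z$ have size $(k+j)\times k$, where $X_0$ is deterministic, $Z$ has independent standard Gaussian entries, $1\le k\le l$ and $0\le j<l$. There is an absolute constant $c_0>0$ such that*

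$$\mathbb P\big[\operatorname{smin}(X)\le c_0\nu\zeta(j+1)/l\big]\le\zeta^{j+1},\qquad 0<\zeta<1.$$

**Proof** For a fixed unit vector $u$, let $d(u)$ be the distance from $Xu$ to $X(u^\perp)$. Then $d(u)^{-2}=u^T(X^TX)^{-1}u$. Conditionally on the restriction of $X$ to $u^\perp$, this distance is the norm of a Gaussian vector in $\mathbb R^{j+1}$ with covariance $\nu^2I/l$. Bounding its density gives

$$\mathbb P[d(u)\le r]\le\big(Cr\sqrt l/(\nu\sqrt{j+1})\big)^{j+1}.$$

Now take $u=g/\|g\|$ for an independent standard Gaussian vector $g$. Let $u_0$ be a right singular vector for $\operatorname{smin}(X)$. Conditionally on $X$, with probability at least $c^{j+1}$ we have $\langle g,u_0\rangle^2\ge j+1$, while the remaining part of $g$ has squared norm at most $2l$. In that event $d(u)\le\operatorname{smin}(X)\sqrt{3l/(j+1)}$. Therefore

$$\mathbb P[\operatorname{smin}(X)\le r]\le\big(Crl/(\nu(j+1))\big)^{j+1}.$$

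All constants here are absolute, and the assertion follows. ■

Let $A=A^0+\nu l^{-1/2}Z$ with $\|A^0\|\le1$ and $0<\nu\le1$. Apply Lemma 2.2 to each $A_i$ with $j=l-n_i$ and $\zeta=1/2$, and use the standard bound $\mathbb P[\|Z\|>\sqrt n+2\sqrt l]\le e^{-l/2}$. For a suitable $C_0$, it follows that $A$ is regular with probability at least $1-Ce^{-cn}$.

We also use a comparison with free operators. For a finite index set, the full Fock space is the Hilbert space whose orthonormal basis consists of all words in the indices. The empty word is denoted by $\Omega$. The operator $\ell_a$ prefixes the letter $a$, so that $\ell_a^*\ell_{a'}=\delta_{aa'}I$ and $\ell_a^*\Omega=0$.

**Lemma 2.3** (Bandeira, Boedihardjo and van Handel [1]; two-sided form by Bandeira, Cipolloni, Schröder and van Handel [2]) *Let $X=X_0+\sum_ag_aX_a$, where $X_0,X_a$ are deterministic Hermitian $d\times d$ matrices, $d\ge2$, and the $g_a$ are independent standard Gaussians. Put*

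$$X_{\rm free}=X_0\otimes I+\sum_aX_a\otimes(\ell_a+\ell_a^*),\quad \sigma_X^2=\Big\|\sum_aX_a^2\Big\|,\quad v_X^2=\sup_{\|M\|_F\le1}\sum_a|\operatorname{tr}X_aM|^2.$$

*For every $u\ge0$, with probability at least $1-e^{-u^2}$, the Hausdorff distance between the spectra of $X$ and $X_{\rm free}$ is at most an absolute constant times*

$$(v_X\sigma_X)^{1/2}(\log d)^{3/4}+v_Xu.$$

This bound does not depend on $X_0$, which is why $H$ may have arbitrarily large eigenvalues.

## 3 Iteration complexity

### 3.1 Algorithm

Let $\mathcal L_\beta(x,\lambda)$ be the objective of (1.1) plus $-\lambda^T(Ax-b)+\frac\beta2\|Ax-b\|^2$.

**Algorithm 1: MPS-ADMM for (1.1).** Given $v^k=(y^k,\lambda^k)$:

**Step 1.** Compute $\tilde x_1^k=\arg\min_{x_1}\mathcal L_\beta(x_1,y^k,\lambda^k)$.

**Step 2.** Set $\tilde\lambda^k=\lambda^k-\beta(A_1\tilde x_1^k+By^k-b)$ and $\lambda^{k+1/2}=\lambda^k-\tau(\lambda^k-\tilde\lambda^k)$.

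**Step 3.** For $i=2,\dots,m$ in parallel, compute
$$\tilde x_i^k=\arg\min_{x_i}\Big\{\mathcal L_\beta(\tilde x_1^k,x_2^k,\dots,x_i,\dots,x_m^k,\lambda^{k+1/2})+\frac{\sigma\beta}2\|A_i(x_i-x_i^k)\|^2\Big\}.$$

**Step 4.** Set
$$y^{k+1}=y^k-\gamma(y^k-\tilde y^k),\qquad\lambda^{k+1}=\lambda^k-\gamma\big[\rho(\lambda^k-\tilde\lambda^k)-s\beta B(y^k-\tilde y^k)\big].$$

**Remark 3.1** *The choice $s=\tau$ is Algorithm 1 of [16], with a constant correction step and the proximal matrices used in its experiments. Taking in addition $m=3$ and $\sigma=0$ gives the method of [11]. The choice $\tau=0$, $s=\gamma=1$ gives the method of [10].*

When $K_\beta$ is invertible, (1.1) has a unique KKT point. The scaled error $(\sqrt\beta(y^k-y^*),(\lambda^k-\lambda^*)/\sqrt\beta)$ then evolves by a linear map $T_\beta$ that does not depend on $q$ or $b$. We define

$$k_{1/2}(\beta):=\min\{k:\|T_\beta^k\|_G\le1/2\},$$

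where $\|\cdot\|_G$ also denotes the induced operator norm. Relative accuracy $\epsilon$ is therefore reached within $k_{1/2}(\beta)\lceil\log_2(1/\epsilon)\rceil$ iterations, for all $q$, $b$ and starting points.

### 3.2 Convergence analysis

We first express $k_{1/2}$ in terms of the KKT matrix. The passage from a resolvent bound to decay is a discrete version of the quantitative Gearhart–Prüss argument [17].

**Lemma 3.1** *If $A$ is regular and $\Gamma_\beta>0$, then*

$$c\|K_\beta^{-1}\|\le k_{1/2}(\beta)\le C/\Gamma_\beta.$$

**Proof** By scaling and translation, take $\beta=1$, $q=0$ and $b=0$, and drop the subscript $\beta$. Given $v$, let $\tilde z=(\tilde x_1,\tilde v)$ be the output of Steps 1–3, and put $\xi=v-\tilde v$. The optimality conditions and Step 4 give

$$K\tilde z=(0,Q\xi),\qquad Tv=v-\gamma N\xi.\tag{3.1}$$

Since $\operatorname{Re}\langle\tilde v,Q\xi\rangle=\operatorname{Re}\langle\tilde z,K\tilde z\rangle\ge0$, expanding the square yields

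$$\|Tv\|_G^2\le\|v\|_G^2-\gamma\|\xi\|_P^2.\tag{3.2}$$

*Upper bound.* Let $|\mu|=1$, $\|v\|_G=1$ and $\eta=\|Tv-\mu v\|_G$. We claim that $\Gamma\le C\eta$. Since $\Gamma\le\operatorname{smin}(K)\le\|A\|$, we may assume that $\eta$ is smaller than a suitable constant.

By (3.2), $\|\xi\|\le C\sqrt\eta$. Hence $|\mu-1|\le C\sqrt\eta$ and $\|\tilde z\|\ge c$. Put $t=\operatorname{Im}\mu/\gamma$. Then $t^2\le C\eta$ and $\mu-1=\mathrm i\gamma t+O(\eta)$. By (3.1),

$$K\tilde z=\gamma^{-1}(0,G(v-Tv))=-\mathrm it(0,Gv)+O(\eta)=-\mathrm it\tilde G\tilde z+O(\eta).$$

This proves the claim. Thus $\|(\mu I-T)^{-1}\|_G\le R:=C/\Gamma$ on the unit circle.

By Parseval's identity, every finitely supported sequence $(u_j)_{j\in\mathbb Z}$ satisfies

$$\sum_j\|u_j\|_G^2\le R^2\sum_j\|u_{j+1}-Tu_j\|_G^2.$$

Take $u_j=\min(j,2k-j)T^jv$ for $0\le j\le2k$, and $u_j=0$ otherwise. Since $\|T\|_G\le1$, we get $\frac{k^3}3\|T^kv\|_G^2\le2kR^2\|v\|_G^2$. Hence $k_{1/2}\le\lceil5R\rceil\le C/\Gamma$.

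*Lower bound.* Choose a unit vector $z=(x_1,y,\lambda)$ with $\|Kz\|=\eta:=\|K^{-1}\|^{-1}$, and write $Kz=(p_1,p_y,r)$. Since $k_{1/2}\ge1$, we may again assume that $\eta$ is small. Then $A_1x_1=r-By$ shows that $v=(y,\lambda)$ has norm at least $c$. Starting from $v$, and writing $H_y=\operatorname{diag}(H_i)_{i\ge2}$, we have

$$\begin{aligned}(H_1+A_1^TA_1)(\tilde x_1-x_1)&=-p_1-A_1^Tr,\\ \lambda-\tilde\lambda&=r+A_1(\tilde x_1-x_1),\\ (H_y+S)(\tilde y-y)&=-p_y-(1+\tau)B^T(\lambda-\tilde\lambda).\end{aligned}$$

Thus $\|v-Tv\|_G\le C\eta$, and $\|T^kv\|_G\ge\|v\|_G-Ck\eta$. It follows that $k_{1/2}\ge c/\eta$. ■

**Lemma 3.2** *For every $\beta>0$, we have $\Gamma_\beta\ge\Gamma_{\beta_*}/\max(\beta/\beta_*,\beta_*/\beta)$.*

**Proof** Scale so that $\beta_*=1$. Fix $t$, and put $M_\beta=K_\beta+\mathrm it\tilde G$, $\tilde H=\operatorname{diag}(H,0)$ and $\Lambda=\max(\beta,1/\beta)$. It suffices to show that $\operatorname{smin}(M_\beta)\ge s_1/\Lambda$ when $s_1:=\operatorname{smin}(M_1)>0$.

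The Hermitian part of $M_1^{-1}$ is $M_1^{-1}\tilde HM_1^{-*}$, so $\|M_1^{-1}\tilde H^{1/2}\|^2\le1/s_1$. If $\|z\|=1$ and $\|M_\beta z\|=\eta$, then $\|\tilde H^{1/2}z\|^2\le\beta\eta$. From $z=M_1^{-1}(M_\beta z+(1-1/\beta)\tilde Hz)$ we obtain

$$1\le\eta/s_1+(\Lambda^{1/2}-\Lambda^{-1/2})\sqrt{\eta/s_1}.$$

This is equivalent to $\eta\ge s_1/\Lambda$. ■

We now normalize $\beta_*=1$, write $K=K_1$, and pass to the *free model*. With matrix units $e_{kj}$, $1\le k\le l$, $1\le j\le n$, define

$$\mathfrak a=l^{-1/2}\sum_{k,j}e_{kj}\otimes\ell_{kj},\qquad\mathfrak b=l^{-1/2}\sum_{k,j}e_{kj}^T\otimes\ell_{kj}.$$

In the free model, $A$ is replaced by $\mathfrak a+\mathfrak b^*$, transposes by adjoints, and each deterministic matrix $F$ by $F\otimes I$. Such decompositions are the basis of Lehner's norm formula [12]. We have

$$\mathfrak a^*\mathfrak a=I,\qquad\mathfrak b^*F\mathfrak b=\frac{\operatorname{tr}F}l\,I\quad(F\in\mathbb C^{n\times n}).\tag{3.3}$$

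In particular, $\|A\|$ and $\|\tilde G\|$ are at most $C$. Put $E=(H+I)^{-1}$ and $U=\mathfrak aE\mathfrak b$. By (1.2) and (3.3),

$$\mathfrak b^*E\mathfrak b=I,\qquad\mathfrak b^*EHE\mathfrak b=\omega I,\qquad U^*U=\mathfrak b^*E^2\mathfrak b=(1-\omega)I.\tag{3.4}$$

The next proof derives one energy identity from each KKT equation. Each identity has a term of order $t$ that is too large to estimate directly, but the two terms have opposite signs.

**Lemma 3.3** *In the free model, $\operatorname{smin}(K+\mathrm it\tilde G)+t^2\ge c\omega$ for every real $t$. For $|t|\le c'\sqrt\omega$, with a suitable constant $c'\in(0,1]$, the operator $K+\mathrm it\tilde G$ is invertible and its inverse has norm at most $C/\omega$.*

**Proof** Let $z=(x,\lambda)$ be a unit vector and put $\varepsilon^2=\|(K+\mathrm it\tilde G)z\|+t^2$. We must show that $\varepsilon\ge c\sqrt\omega$, so assume $\varepsilon\le\sqrt\omega$. Write $p=Hx-A^*\lambda$ and $r=Ax$. Then

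$$(p,r)=-\mathrm it\tilde Gz+O(\varepsilon^2),\qquad\|p\|+\|r\|\le C\varepsilon,\qquad\|H^{1/2}x\|\le\varepsilon,\tag{3.5}$$

where the last inequality comes from the real part of $\langle z,(K+\mathrm it\tilde G)z\rangle$. Since $EH\preceq I$, it follows that $\|E^{1/2}A^*\lambda\|\le C\varepsilon$.

*Step 1: two identities.* Put $\varphi=\mathfrak b^*x$, so that $\mathfrak ax=r-\varphi$. Define

$$d_1=\|E^{-1/2}(x-E\mathfrak b\varphi)\|,\qquad d_2^2=\langle\lambda,(I-\mathfrak aE\mathfrak a^*)\lambda\rangle,\qquad d=d_1+d_2.$$

By (3.4), $d_1^2=\langle x,Hx\rangle+\|x\|^2-\|\varphi\|^2$. Since $\|x\|=\|r-\varphi\|$, this gives

$$d_1^2\le-2\operatorname{Re}\langle\varphi,r\rangle+C\varepsilon^2.\tag{3.6}$$

Substituting $\mathfrak a^*\lambda=A^*\lambda-\mathfrak b\lambda$ gives $d_2^2=2\operatorname{Re}\langle E\mathfrak b\lambda,A^*\lambda\rangle-\|E^{1/2}A^*\lambda\|^2$. Moreover, $|\langle E\mathfrak b\lambda,Hx\rangle|\le\varepsilon\sqrt\omega$ by (3.4) and (3.5). Hence

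$$d_2^2\le-2\operatorname{Re}\langle E\mathfrak b\lambda,p\rangle+2\varepsilon\sqrt\omega.\tag{3.7}$$

*Step 2: the action of the metric.* Write $\approx$ for equality up to $O(d+\sqrt\omega)$. We have $x\approx E\mathfrak b\varphi$ and

$$\varphi+U\varphi=r-\mathfrak a(x-E\mathfrak b\varphi)\approx0,\qquad\lambda+U\lambda=(I-\mathfrak aE\mathfrak a^*)\lambda+\mathfrak aEA^*\lambda\approx0.$$

The second relation uses $0\preceq I-\mathfrak aE\mathfrak a^*\preceq I$.

Let $E_i$ be the block-diagonal matrix $E$ with all blocks except the $i$th set to zero. Put $\pi_i=\operatorname{tr}E_i/l$ and $U_i=\mathfrak aE_i\mathfrak b$. Then

$$\sum_i\pi_i=1,\qquad0\le\pi_i\le1-\alpha,\qquad U=\sum_iU_i,\qquad U_i^*U_j=\delta_{ij}\pi_iI+O(\omega).$$

For $\psi\in\{\varphi,\lambda\}$, define

$$f_i(\psi):=AE_i\mathfrak b\psi=U_i\psi+\pi_i\psi\approx(U_i-\pi_iU)\psi.$$

Using $\psi\approx-U\psi$ and the formula for $U_i^*U_j$, we obtain

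$$\langle\psi,f_i(\psi)\rangle\approx0,\qquad\langle f_i(\lambda),f_j(\varphi)\rangle\approx(\delta_{ij}\pi_i-\pi_i\pi_j)\langle\lambda,\varphi\rangle.$$

Also $A_ix_i\approx f_i(\varphi)$. By (2.2), the multiplier component of $\tilde Gz$ is $(\lambda-\tau By)/\rho$. Its $x_1$-component is zero, and for $i\ge2$ its $x_i$-component is

$$A_i^*\Big[(1+\sigma)A_ix_i-\frac{\tau s}\rho By-\frac\tau\rho\lambda\Big].$$

Consequently,

$$\langle\varphi,(\tilde Gz)_\lambda\rangle\approx\rho^{-1}\langle\varphi,\lambda\rangle,\qquad\langle E\mathfrak b\lambda,(\tilde Gz)_x\rangle\approx g\langle\lambda,\varphi\rangle,\tag{3.8}$$

where

$$g=(1+\sigma)\sum_{i\ge2}\pi_i(1-\pi_i)-\frac{\tau s}\rho\pi_1(1-\pi_1).$$

The sum in this formula is at least $\pi_1(1-\pi_1)$, and it is also at least $\alpha^2$. Hence $g\ge(1+\sigma-\tau)\alpha^2>0$, and so $g\asymp1$.

*Step 3: cancellation.* Inserting (3.5) and (3.8) into (3.6) and (3.7) gives

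$$\begin{aligned}d_1^2&\le2\rho^{-1}\operatorname{Re}(\mathrm it\langle\varphi,\lambda\rangle)+C\varepsilon(d+\sqrt\omega),\\ d_2^2&\le2g\operatorname{Re}(\mathrm it\langle\lambda,\varphi\rangle)+C\varepsilon(d+\sqrt\omega).\end{aligned}$$

The two real parts add up to zero. Multiply the first inequality by $\rho g$ and add the second. We get $d^2\le C\varepsilon(d+\sqrt\omega)$, and therefore

$$d^2\le C\varepsilon\sqrt\omega.\tag{3.9}$$

*Step 4: conclusion.* By (3.4) and $H\preceq E^{-1}$,

$$\sqrt\omega\|\varphi\|=\|H^{1/2}E\mathfrak b\varphi\|\le\varepsilon+d_1.$$

Since $EHE\preceq E$ and $EHE\preceq I-E$, we also have

$$\sqrt\omega\|\lambda\|=\|H^{1/2}E(A^*\lambda-\mathfrak a^*\lambda)\|\le C\varepsilon+d_2.$$

Now $1\le\|x\|+\|\lambda\|\le\|\varphi\|+\|\lambda\|+C\varepsilon$. Together with (3.9), these bounds give $\omega\le C(d+\varepsilon)^2\le C\varepsilon\sqrt\omega$. This proves the first assertion.

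For $|t|\le c'\sqrt\omega$, the operator is therefore bounded below by $c\omega$. Its spectrum lies in the closed right half-plane. If $0$ were in the spectrum, it would be a boundary point and hence an approximate eigenvalue, which is impossible. ■

**Lemma 3.4** *Let $\Pi$ be the projection onto the $x$-component or onto the $\lambda$-component. In the free model there is $\mu\in(0,m\omega]$ such that $K-\mu\Pi$ is not invertible.*

**Proof** With $J=\operatorname{diag}(I,-I)$, the operator $JK$ is self-adjoint. Hence $M=\Pi K^{-1}\Pi$ is self-adjoint. It is positive semidefinite because $K+K^*\succeq0$. Thus $\|Mw\|^2\le\|M\|\langle w,Mw\rangle$ for all $w$.

For the $\lambda$-component, take a unit vector $r\in\mathbb R^l\otimes\Omega$, and put

$$\lambda=\sum_{k\ge0}(-U)^kr,\qquad x=E\mathfrak b\lambda.$$

Then $Ax=(U+I)\lambda=r$ and $Hx-A^*\lambda=-\mathfrak a^*(U+I)\lambda=0$. The terms of the series involve words of different lengths, so they are orthogonal. Hence $\|\lambda\|^2=1/\omega$ and $\langle r,\lambda\rangle=1$, which gives $\|M\|\ge1/\omega$.

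For the $x$-component, let $e\ge l/n\ge1/m$ be the largest eigenvalue of $E$. Take a corresponding unit eigenvector $p\in\mathbb R^n\otimes\Omega$, and put

$$x=e\sum_{k\ge0}(-E\mathfrak b\mathfrak a)^kp,\qquad\lambda=-\mathfrak ax.$$

Then $x+E\mathfrak b\mathfrak ax=Ep$. Applying $\mathfrak b^*$ gives $Ax=0$, and applying $E^{-1}$ gives $Hx-A^*\lambda=p$. As before, $\|x\|^2=e^2/\omega$ and $\langle p,x\rangle=e$. Hence $\|M\|\ge1/(m\omega)$.

In either case put $\mu=1/\|M\|$. Choose unit vectors $w_k=\Pi w_k$ with $w_k-\mu Mw_k\to0$. Then $(K-\mu\Pi)K^{-1}w_k\to0$, while $\|K^{-1}w_k\|\ge\|Mw_k\|\to\|M\|$. ■

**Theorem 3.1** *Assume (A) and (P), and let $A$ have independent $N(0,1/l)$ entries. There is a constant $C_1\ge1$ with the following property. If $\omega\ge C_1\delta_n$, then with probability at least $1-e^{-c\sqrt n}$ the problem (1.1) has a unique KKT point for all $q,b$, and*

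$$\frac c\omega\Big(\frac\beta{\beta_*}+\frac{\beta_*}\beta\Big)\le k_{1/2}(\beta)\le\frac C\omega\Big(\frac\beta{\beta_*}+\frac{\beta_*}\beta\Big)\qquad\text{for all }\beta>0.\tag{3.10}$$

**Proof** Normalize $\beta_*=1$. We choose $C_1$ large compared with the other constants. Since $\omega<1$, this also forces $n$ to be large. We intersect all events below with the event that $A$ is regular.

*Upper bound.* Let $Fz=(A_2x_2,\dots,A_mx_m)$ and $D=((1+\sigma)I_{m-1}-\frac{\tau s}\rho\mathbf1\mathbf1^T)\otimes I_l$. Then $\tilde G=G'+F^TDF$, where $G'$ is affine in $A$. The matrix

$$L_t=\begin{bmatrix}K+\mathrm itG'&\mathrm itF^TD\\F&-I\end{bmatrix}=\begin{bmatrix}I&-\mathrm itF^TD\\0&I\end{bmatrix}\begin{bmatrix}K+\mathrm it\tilde G&0\\0&-I\end{bmatrix}\begin{bmatrix}I&0\\-F&I\end{bmatrix}$$

is also affine in $A$. For $|t|\le1$, both for regular $A$ and in the free model, the factorization gives

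$$\|L_t^{-1}\|\asymp1+\|(K+\mathrm it\tilde G)^{-1}\|.\tag{3.11}$$

Apply Lemma 2.3 to $X=\begin{bmatrix}0&L_t\\L_t^*&0\end{bmatrix}$. Its dimension is at most $Cn$. Its random part consists of a bounded number of blocks, each a bounded multiple of some $A_i$ or $A_i^T$. Thus $\sigma_X\le C$ and $v_X\le Cn^{-1/2}$. With $u=n^{1/4}$, the spectra of $X$ and $X_{\rm free}$ are within $C\delta_n$ of each other, except with probability $e^{-\sqrt n}$.

For $|t|\le c'\sqrt\omega$, Lemma 3.3 and (3.11) show that the free spectrum is at distance at least $c\omega$ from zero. Since $C_1$ is large, the same holds for $X$ with a smaller constant. By (3.11), $\operatorname{smin}(K+\mathrm it\tilde G)\ge c\omega$.

Take a union bound over the multiples of $1/n$ in this interval. The smallest singular value is $C$-Lipschitz in $t$, so the bound extends to the whole interval. Outside the interval, $t^2\ge c\omega$. Hence

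$$\Gamma_1\ge c\omega,\qquad\|K^{-1}\|\le C/\omega.\tag{3.12}$$

Lemmas 3.1 and 3.2 now give the upper bound for all $\beta$.

*Lower bound.* Take $\Pi$ and $\mu$ from Lemma 3.4, and apply Lemma 2.3 to the symmetric matrix $J(K-\mu\Pi)$. Its free spectrum contains zero. Except with probability $e^{-\sqrt n}$, there is therefore a unit vector $z$ with $\|Kz-\mu\Pi z\|\le C\delta_n$. By (3.12),

$$z=\mu K^{-1}\Pi z+O(\delta_n/\omega).$$

Since $\mu\|K^{-1}\|\le C$ and $C_1$ is large, this implies $\|\Pi z\|\ge c$. Applying $\Pi$ to the same relation gives $\|\Pi K^{-1}\Pi\|\ge c/\mu\ge c/\omega$.

Thus both diagonal blocks of $K^{-1}$ have norm at least $c/\omega$. The diagonal blocks of $K_\beta^{-1}$ are obtained from them by multiplication by $\beta$ and $1/\beta$, respectively. Hence $\|K_\beta^{-1}\|\ge(c/\omega)\max(\beta,1/\beta)$, and Lemma 3.1 gives the lower bound.

The total failure probability is at most $(2n+3)e^{-\sqrt n}+Ce^{-cn}\le e^{-c\sqrt n}$. ■

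## 4 Ill-conditioned Hessians

### 4.1 The Gaussian LCQP model

Fix the block sizes and $H\succ0$, and let the number of constraints vary. Call an integer $l$ *admissible* if $\max_in_i\le(1-\alpha)l$ and $l\le(1-\alpha)n$. Write $\omega_l$ for the corresponding value of $\omega$. When $\omega_l$ is small, $\log\beta_*$ increases rapidly with $l$. Its total increase is only about $\log\kappa$, so this cannot happen often.

**Theorem 4.1** *Assume (P), let $A$ have independent $N(0,1/l)$ entries, and put $L=\log(m\kappa/\alpha)$. Then*

$$\sum_{l\ \mathrm{admissible}}\frac1{n\omega_l+1}\le L.\tag{4.1}$$

*If $0<\theta<1$ and $L\le\theta/(2C_1\delta_n)$, then for all but at most $\theta n$ admissible values of $l$,*

$$\mathbb P\big[k_{1/2}(\beta_*)\le CL/\theta\big]\ge1-e^{-c\sqrt n}.$$

**Proof** For real $u\in(0,n)$, let $\beta(u)$ solve $\sum_je_j=u$, where $e_j=\beta/(h_j+\beta)$. Put $W(u)=\sum_je_j(1-e_j)$, so that $W(l)=l\omega_l$. Differentiation gives

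$$\frac{d\log\beta}{du}=\frac1W,\qquad\Big|\frac{dW}{du}\Big|=\frac1W\Big|\sum_je_j(1-e_j)(1-2e_j)\Big|\le1.$$

Therefore $\log\beta(l)-\log\beta(l-1)\ge1/(n\omega_l+1)$. Moreover,

$$h_1\frac u{n-u}\le\beta(u)\le h_n\frac u{n-u}.\tag{4.2}$$

Every admissible $l$ satisfies $l-1\ge n/m$ and $l\le(1-\alpha)n$. Hence $\beta(l-1)\ge h_1/m$ and $\beta(l)\le h_n/\alpha$. Summing over $l$ proves (4.1).

Put $w=\theta/(2L)\ge C_1\delta_n\ge1/n$. By (4.1), at most $L(nw+1)\le\theta n$ admissible values have $\omega_l<w$. Theorem 3.1 applies to all the others. ■

In the following examples $l$ is admissible, and the eigenvalues may be distributed among the blocks in any way. The conclusions hold with the probability in Theorem 3.1.

**Example 4.1 (geometric spectrum).** Let $h_j=\kappa^{(j-1)/(n-1)}$, where $\kappa\ge2$ and $\log\kappa\le c/\delta_n$. Put $\Delta=\log\kappa/(n-1)$.

The function $e^u/(1+e^u)^2$ is unimodal with integral one, so $l\omega\le1/4+1/\Delta$. By (4.2), $\beta_*\in[1/m,\kappa/\alpha]$. Hence at least $c/\Delta$ eigenvalues are within a constant factor of $\beta_*$, and $\omega\asymp1/\log\kappa$. Comparing the first sum in (1.2) with an integral gives

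$$l\Delta=\log\frac{1+\beta_*}{1+\beta_*/\kappa}+O(\Delta).$$

Thus $\beta_*\asymp\kappa^{l/n}$, and (3.10) yields

$$\min_\beta k_{1/2}(\beta)\asymp\log\kappa,\qquad k_{1/2}\big(\sqrt{h_1h_n}\big)\asymp\kappa^{|l/n-1/2|}\log\kappa.$$

The logarithm in Theorem 4.1 is therefore sharp. When $l/n$ stays away from $1/2$, the geometric-mean penalty loses a power of $\kappa$.

**Example 4.2 (a jump at position $l$).** Let $h_1=\dots=h_l=1$ and $h_{l+1}=\dots=h_n=\kappa$, with $\sqrt\kappa\le c/\delta_n$. Equation (1.2) becomes

$$(n-l)\beta_*^2+(n-2l)\beta_*=l\kappa.$$

Hence $\beta_*\asymp\sqrt\kappa$, $\omega\asymp\kappa^{-1/2}$ and $\min_\beta k_{1/2}(\beta)\asymp\sqrt\kappa$. The exceptional values of $l$ in Theorem 4.1 cannot be removed.

### 4.2 The perturbed LCQP model

A weaker bound holds for a much larger class of constraint matrices, and it needs no restriction on $\kappa$.

**Theorem 4.2** *Assume (A), (P) and $H\succ0$. Let $A=A^0+\nu l^{-1/2}Z$, where $A^0$ is deterministic, $\|A^0\|\le1$, $0<\nu\le1$, and $Z$ has independent standard Gaussian entries. Let $0<\zeta<1$, and let the integer $j$ satisfy $0\le j<l$ and $l+j\le n$. With probability at least $1-2\zeta^{j+1}-Ce^{-cn}$,*

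$$k_{1/2}(h_l)\le C\Lambda\Big(\frac n{\zeta(j+1)}\Big)^2,\qquad\Lambda:=\max\Big\{1,\frac{h_{l+j}}{h_{l-j+1}}\Big\}.\tag{4.3}$$

*In particular:*

*(i) The choice $j=0$ gives $k_{1/2}(h_l)\le Cn^2/\zeta^2$, whatever the Hessian.*

*(ii) For $0<\theta<1$, the choice $j=\lfloor\theta n/(2\log(e\kappa))\rfloor$ gives $k_{1/2}(h_l)\le C\log^2(e\kappa)/(\zeta\theta)^2$ for all but at most $\theta n$ values of $l$ satisfying (A).*

**Proof** Scale so that $h_l=1$. Let the columns of $V_-$ and $V_+$ be the first $l-j$ and the first $l+j$ orthonormal eigenvectors of $H$. By Lemma 2.2, with the stated probability $A$ is regular and

$$\eta:=\min\{1,\operatorname{smin}(AV_-),\operatorname{smin}(V_+^TA^T)\}\ge c\zeta(j+1)/n.$$

Let $z=(x,\lambda)$ be a unit vector with $\varepsilon^2:=\|(K_1+\mathrm it\tilde G)z\|+t^2\le1$. As in (3.5),

$$\|H^{1/2}x\|+\|Ax\|+\|Hx-A^T\lambda\|\le C\varepsilon.$$

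On the orthogonal complement of the range of $V_-$ we have $H\succeq I/\Lambda$. The component of $x$ in that complement therefore has norm at most $C\sqrt\Lambda\,\varepsilon$. The bound on $Ax$ then gives $\eta\|x\|\le C\sqrt\Lambda\,\varepsilon$. On the range of $V_+$ we have $H\preceq\Lambda I$, so

$$\eta\|\lambda\|\le\|V_+^THx\|+C\varepsilon\le C\sqrt\Lambda\,\varepsilon.$$

Hence $\Gamma_1\ge c\eta^2/\Lambda$, and Lemma 3.1 proves (4.3).

For $j=0$ we have $\Lambda=1$. This proves (i), and it also proves (ii) when $j=0$. For $j\ge1$, at most $2j$ values of $l$ violate $j<l\le n-j$. In the sum of $\log(h_{l+j}/h_{l-j+1})$ over the remaining values, each term $\log(h_{k+1}/h_k)$ is counted at most $2j$ times. Thus at most $2j\log\kappa$ of these values have $\Lambda>e$. There are at most $2j\log(e\kappa)\le\theta n$ exceptions in all. ■

## 5 Conclusions

For quadratic programs with Gaussian constraints, under (A), (P) and $\omega\ge C_1\delta_n$, we have determined the halving time of MPS-ADMM up to constants for every Hessian and every constant penalty. It depends on how many eigenvalues of the Hessian lie near $\beta_*$. Within the range of Theorem 4.1, ill-conditioning therefore costs only a logarithm for most numbers of constraints, provided the penalty is chosen by (1.2).

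The lower bound concerns the worst starting point and does not identify the asymptotic rate of an individual trajectory. The sharp order for $\omega<C_1\delta_n$, the dynamic correction step of [16], and nonquadratic objectives are not treated here.

## References

[1] Bandeira, A., Boedihardjo, M., and van Handel, R.: Matrix concentration inequalities and free probability. Invent. Math., 234:419-487, 2023.

[2] Bandeira, A., Cipolloni, G., Schröder, D., and van Handel, R.: Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453, 2024.

[3] Bayati, M., and Montanari, A.: The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inform. Theory, 57:764-785, 2011.

[4] Bürgisser, P., and Cucker, F.: Smoothed analysis of Moore-Penrose inversion. SIAM J. Matrix Anal. Appl., 31:2769-2783, 2010.

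[5] Chen, C., He, B., Ye, Y., and Yuan, X.: The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program., 155:57-79, 2016.

[6] Cole, R., Hertrich, C., Tao, Y., and Végh, L.: A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959, 2023.

[7] Ghadimi, E., Teixeira, A., Shames, I., and Johansson, M.: Optimal parameter selection for the alternating direction method of multipliers (ADMM): quadratic problems. IEEE Trans. Automat. Control, 60:644-658, 2015.

[8] Giselsson, P., and Boyd, S.: Linear convergence and metric selection for Douglas-Rachford splitting and ADMM. IEEE Trans. Automat. Control, 62:532-544, 2017.

[9] Hastie, T., Montanari, A., Rosset, S., and Tibshirani, R.: Surprises in high-dimensional ridgeless least squares interpolation. Ann. Statist., 50:949-986, 2022.

[10] He, B., Tao, M., and Yuan, X.: A splitting method for separable convex programming. IMA J. Numer. Anal., 35:394-426, 2015.

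[11] Jiang, S., and Li, M.: A modified strictly contractive Peaceman-Rachford splitting method for multi-block separable convex programming. J. Ind. Manag. Optim., 14:397-412, 2018.

[12] Lehner, F.: Computing norms of free operators with matrix coefficients. Amer. J. Math., 121:453-486, 1999.

[13] Nishihara, R., Lessard, L., Recht, B., Packard, A., and Jordan, M.: A general analysis of the convergence of ADMM. Proc. ICML, 2015.

[14] Rangan, S., Schniter, P., and Fletcher, A.: Vector approximate message passing. IEEE Trans. Inform. Theory, 65:6664-6684, 2019.

[15] Sankar, A., Spielman, D., and Teng, S.: Smoothed analysis of the condition numbers and growth factors of matrices. SIAM J. Matrix Anal. Appl., 28:446-476, 2006.

[16] Shen, Y., Zuo, Y., and Zhang, X.: A modified proximal symmetric ADMM for multi-block separable convex optimization with linear constraints. Preprint.

[17] Wei, D.: Diffusion and mixing in fluid flow via the resolvent estimate. Sci. China Math., 64:507-518, 2021.

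[18] Zhang, R., and White, J.: GMRES-accelerated ADMM for quadratic objectives. SIAM J. Optim., 28:3025-3056, 2018.

[19] Zhang, W., Gao, W., and Udell, M.: Operator splitting methods with online scaling. arXiv:2609.10732, 2026.
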